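# A sharp noise threshold for imitating hidden Markov sequences with time-local decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Time locality has been proposed as the assumption that lets a noisy channel model learn from unpaired sequences. A decoder that sees only its last $L$ outputs should have to take long-range correlations from its input. We determine when this is true of exact marginal matching. Consider a mixing finite hidden Markov process whose emission probabilities are all below $L/(L+1)$. However many hidden states it has, a position-dependent decoder with a finite input window and $L$ symbols of feedback generates it exactly from i.i.d. uniform noise. For every larger bound on the emission probabilities, this fails for a two-state process, whatever the window. For $L=1$ the construction includes the endpoint $1/2$ and has a window of optimal worst-case order. Under positivity assumptions, the case $L=1$ also extends to time-invariant decoders and, separately, to finite-alphabet Markov inputs with small transition probabilities.

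## 1 INTRODUCTION

Speech recognition, decipherment and translation all relate two sequences that are easy to collect separately and expensive to collect in pairs. A noisy channel model $p(x)p(y\mid x)$ can be fitted to the two marginals alone. The fit is informative only if the decoder $p(y\mid x)$ is too weak to produce the right marginal in the wrong way.

Mariooryad et al. (2022) propose *time locality* for this purpose: each factor of the decoder sees $x$ within distance $K$ and $y$ within distance $L$. They argue that correlations in $y$ reaching far beyond $L$ must then come from correlations in $x$. They prove identifiability in special cases with $K=L=0$, and find experimentally that even one symbol of output feedback hurts.

We ask how far this argument extends to $L\ge1$. A decoder can use its input as a key, and hide one bit of memory in the noise that it has to emit anyway. One bit turns out to be enough for any number of hidden states, and the amount of noise needed to hide it can be found exactly.

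Our contributions, for mixing hidden Markov targets and autoregressive decoders, are:

- A coupling of two i.i.d. Bernoulli$(1/(L+1))$ sequences that never agree $L$ times in a row, which is impossible at any smaller rate (§3.2).
- The sharp threshold $L/(L+1)$ for imitating every target from continuous i.i.d. input with position-dependent factors. The endpoint is left open for $L\ge2$ (§3.1).
- For $L=1$, a version for finite-alphabet priors with small transition probabilities and a time-invariant version, each under a positivity assumption (§3.3).
- A lower bound on the input window for i.i.d. priors (§3.4).

## 2 MODEL

Sequences are infinite, synchronous and indexed by $t\ge1$. Windows are truncated at time 1.

A *target* is a stationary hidden Markov process $y$ on $q$ symbols. Its hidden chain $s$ has $n\ge2$ states, an irreducible aperiodic transition matrix $P$ and stationary law $\pi$. State $i$ emits symbol $a$ with probability $O_{ia}$. The *peak* of the target is
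$$\theta=\max_{i,a}O_{ia}.$$
Its *mixing time* $\tau$ is the least $t$ for which any two rows of $P^t$ are within total variation distance $1/2$. We start the chain from a dummy state $s_0=*$ whose transition row is $\pi$.

A *prior of order $r$* is a time-homogeneous Markov process $x$ of order $r\ge0$. It is *continuous* if it is real-valued and the law of $x_t$ given the past never has an atom. An i.i.d. uniform sequence is continuous of order 0.

A *$(K,L)$-decoder* is an autoregressive model
$$p(y\mid x)=\prod_t F_t(y_t\mid y_{t-L:t-1},\,x_{t-K:t+K}).$$
Such a decoder is strictly time local in the sense of Mariooryad et al., whose definition also lets the factors depend on $t$. Their definition admits two-sided factors too, and our impossibility results concern only the autoregressive form.

A decoder *matches* a target if its output has exactly the target law when $x$ follows the prior. In that case no amount of unpaired data can reject it.

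## 3 IDENTIFIABILITY

In this section we state the results and work through the coupling behind the threshold. The remaining proofs are in Appendix A.

### 3.1 Time locality

**Theorem 1.** *Take any continuous prior of order $r$ and any target.*

*(a) If $\theta\le1/2$, the target is matched by a $(K,1)$-decoder with $K=4\tau\lceil\log_2n\rceil+r$.*

*(b) If $1/2<\theta<L/(L+1)$, put $\Delta=L/(L+1)-\theta$. The target is matched by a $(K,L)$-decoder with*
$$K=4\max\{\tau\lceil\log_2n\rceil,\ \lceil\Delta^{-2}\rceil+1\}+r.$$

*In both cases the factors are eventually periodic in $t$.*

The prior need have no correlations at all, and the feedback length does not depend on $n$, $\tau$ or $q$. The constant cannot be improved.

**Theorem 2.** *Let $L\ge1$ and $\theta_0>L/(L+1)$. Fix a prior that is i.i.d., or is a finite-alphabet prior of finite order with positive transition probabilities. There is a binary target with two states, positive parameters and peak at most $\theta_0$ that no $(K,L)$-decoder matches, for any $K$.*

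For example, take an i.i.d. uniform prior and a noise level $0<p<1/2$ with $1/p$ not an integer. The least feedback length that suffices for all targets of peak at most $1-p$ is exactly
$$L=\lfloor 1/p\rfloor .$$

### 3.2 A worked example: carrying one bit

Suppose a decoder must remember a bit while emitting i.i.d. Bernoulli$(p)$ symbols. Run it twice on the same input and randomness, once for each value of the bit. If the runs ever agree $L$ times in a row, they agree forever and the bit is lost.

For $L=1$ and $p=1/2$, the runs can simply be complementary. In general they take turns at supplying the ones. For $L=2$ a stretch may look like this:

```
1 0 1 0 0 0 0 | 0 0 1
0 0 0 0 1 1 0 | 1 0 0
```

**Lemma 1.** *(a) Two i.i.d. Bernoulli$(1/(L+1))$ sequences can be coupled so that they never agree at $L$ consecutive times.*

*(b) If $0<p<1/(L+1)$, there are $N$ and $c>0$ with the following property. Let $y,y'\in\{0,1\}^{kN}$ be coupled arbitrarily, each stochastically dominated by i.i.d. Bernoulli$(p)$. They avoid $L$ consecutive agreements with probability at most $2e^{-ck}$.*

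*Proof.* (a) Put $p=1/(L+1)$. Neither $0^L1$ nor $10^L$ overlaps itself. So an i.i.d. Bernoulli$(p)$ sequence is a concatenation of independent words $v\,0^L1$, where $v$ avoids $0^L1$ and each word has its Bernoulli probability. It is also a concatenation of independent words $v'\,10^L$, where $v'$ avoids $10^L$. We couple $v$ and $v'$ so that they have the same length $g$.

The word $v$ is specified by $g$ and the list $d\in\{1,\dots,L\}^k$ of distances between its successive ones, the first measured from position 0. The only constraint is that the sum $|d|$ is at most $g$. Since $p/(1-p)=1/L$, the probability of $(g,d)$ is $c_gL^{-k}$, where $c_g=p(1-p)^{g+L}$. The word $v'$ is specified in the same way by a list $d'$ of length $k'$, measured backwards from position $g+1$.

Let $h(m)=1-m/L$ for $0\le m<L$, and $h(m)=0$ otherwise. Give $(g,d,d')$ the mass
$$c_g\,L^{-k-k'}\,h(g-|d|-|d'|).\tag{1}$$
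Consider a walk with independent uniform steps in $\{1,\dots,L\}$. For $m\ge0$, the number $L^{-k'}h(m-|d'|)$ is the probability that the steps preceding the one that first takes it above $m$ are exactly $d'$. These numbers sum to 1 over $d'$. Hence (1) has the correct first marginal, and by symmetry the correct second marginal.

On the support of (1), position $g+1-|d'|$ lies between 1 and $L$ steps after position $|d|$. So the ones of $v$ and $v'$ are at different positions, and each is a disagreement. Positions $g+1$ and $g+1+L$ are also disagreements. Starting from position 0, all gaps are therefore at most $L$. Concatenate independent copies.

(b) Call a word of length $N$ *dense* if it has no $L$ consecutive zeros. A dense word has $j\ge\lfloor N/L\rfloor$ ones, and at most $L^j$ dense words have $j$ ones. Under Bernoulli$(p)$, let $\alpha$ be the probability of a dense word and let $\zeta=(1-p)^N$. For large $N$,
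$$\alpha\le\zeta\sum_{j\ge\lfloor N/L\rfloor}\Big(\frac{Lp}{1-p}\Big)^j<\zeta .$$

Split time into $k$ pieces of length $N$. If there are no $L$ consecutive agreements, then $y'$ is dense on every piece where $y$ is zero. So either $y$ has at most $k(\alpha+\zeta)/2$ zero pieces, or $y'$ has at least that many dense pieces. Both events are increasing. By domination and Hoeffding's inequality, each has probability at most $e^{-k(\zeta-\alpha)^2/2}$. ∎

Theorem 1 needs two further steps. The words in Lemma 1 have unbounded length, so we must confine the coupling to a finite window without changing its marginals. We must also reduce $n$ hidden states to one bit.

### 3.3 One symbol of feedback

For $L=1$ we can remove either the continuity of the prior or the dependence on position.

**Theorem 3.** *Suppose all emission probabilities of the target lie in $(0,1/2)$, so that $q\ge3$. Put*
$$\kappa=\min\Big\{\frac{\min_{i,a}O_{ia}}{q-1},\ \frac{1-2\theta}{(q-1)(q-2)}\Big\}.$$
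*Take any finite-alphabet prior of finite order whose conditional probabilities are all less than $\kappa$. For some $K$, the target is matched by a $(K,1)$-decoder that allows at most two symbols at each step.*

This applies to the Markov prior and memoryless channel studied by Mariooryad et al. Let $x$ be any stationary Markov chain with transition probabilities in $(0,0.1)$. Let $y$ come from $x$ through any three-symbol channel with entries in $(0.3,0.4)$. Then $\kappa>0.1$, so a decoder with $L=1$ gives the same two marginals. Its joint law is different, because it never allows all three symbols. Identifiability thus fails on an open set of true models.

**Theorem 4.** *Take a continuous prior of order $r$, and a target with $\theta\le1/2$ and $\delta=\sum_j\min_iP_{ij}>0$. The target is matched by a $(K,1)$-decoder with $K=O(\delta^{-2}\log n)+r$ whose factors are identical for all $t>K$.*

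### 3.4 The input window

The window in Theorem 1(a) has the right worst-case order, even if more feedback is allowed.

**Theorem 5.** *For all integers $n\ge2$ and $\tau\ge1$, there is a target with $n$ states, three symbols, peak $0.4$ and mixing time at most $\tau$ with the following property. If a $(K,L)$-decoder with $K,L\ge1$ matches it from an i.i.d. prior, then*
$$K\ge\frac{\tau}{8}\log_2\frac{n}{3^L}.$$

For this target, an i.i.d. uniform prior and $n\ge9^L$, the least window is therefore $\Theta(\tau\log n)$.

## 4 RELATED WORK

The closest work is Mariooryad et al. (2022), from which we take the question and the decoder class. Wang et al. (2023) and Yang et al. (2026) give conditions under which unsupervised speech recognition succeeds when the two sequences are related position by position. Allman et al. (2009) prove generic identifiability of hidden Markov models. These guarantees do not cover decoders that combine an input window with output feedback.

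Generating a Markov chain exactly from i.i.d. input is a classical problem. Coupling from the past (Propp and Wilson, 1996) and finitary codes (Harvey et al., 2007; Angel and Spinka, 2021) solve it with random windows of unbounded size. A bounded window without feedback gives only finitely dependent output. From this literature we borrow the idea of preparing a path for every possible starting state. Sharan et al. (2018) show that $O(\log n/\varepsilon)$ past outputs suffice to predict a hidden Markov process with average KL error $\varepsilon$. Our problem is exact generation, and the feedback length is independent of $n$.

Several other ingredients have precedents. The selection rule in Lemma 3 is a variant of two-thinning (Dwivedi et al., 2019). Hiding a message without changing the output law is the goal of perfectly secure steganography (Cachin, 1998). Lemma 1 is similar in spirit to avoidance coupling (Angel et al., 2013). Theorem 4 uses the standard devices of Doeblin regeneration and symmetry breaking by local maxima. We know of no earlier determination of the threshold $L/(L+1)$.

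## 5 DISCUSSION

The feedback length $L$ does not by itself limit what a decoder can remember. What matters is how $L$ compares with the noise in the output. When every state departs from its likeliest symbol more often than once in $L+1$ steps, a perfect fit to the marginals can come from an unrelated continuous input. When departures from a common likeliest symbol are rarer than this, the argument for time locality has a rigorous form. The proof of Theorem 2 shows that correlations must then decay at a rate independent of $K$.

The threshold is a worst case over targets, and it concerns exact matching, as does the definition of identifiability. We make no claim about approximate matching or about which decoder training finds. In particular, we do not claim to explain the feedback ablation of Mariooryad et al. The endpoint $\theta=L/(L+1)$ remains open for $L\ge2$, as do the analogues of Theorems 3 and 4 up to that threshold.

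## A IDENTIFIABILITY: DETAILS

### A.1 Preliminaries

For a continuous prior, let $u_t$ be the conditional distribution function of $x_t$ given the past, evaluated at $x_t$. The $u_t$ are i.i.d. uniform, and $u_t$ is a function of $x_{t-r:t}$.

We also use the following case of Hall's theorem for measures. The only nontrivial Hall conditions are those for single symbols.

**Fact D.** *If $\mu(a)+\mu'(a)\le1$ for all $a$, then $\mu$ and $\mu'$ have a coupling whose coordinates always differ.*

**Lemma 2.** *Let $0<p\le1/2$, and let $\mu^0,\mu^1$ be laws on a finite set with all masses at most $1-p$. There are random maps $f^0,f^1$ from $\{0,1\}$ to that set such that:*

- *$f^b(e)$ has law $\mu^b$ when $e$ is an independent Bernoulli$(p)$ bit;*
- *$f^0(e)\ne f^1(1-e)$ for $e=0,1$;*
- *$f^0=f^1$ if $\mu^0=\mu^1$.*

*Proof.* The vertices of the polytope of such laws are $(1-p)\delta_a+p\delta_c$ with $a\ne c$. For each $b$, draw a vertex $(a^b,c^b)$ with mean $\mu^b$, using the same draw for both if $\mu^0=\mu^1$. If $a^0=a^1$, set $f^b(0)=a^b$ and $f^b(1)=c^b$. Otherwise the two vertex laws satisfy Fact D. Draw a pair from that coupling and let $f^0,f^1$ be the corresponding constant maps. ∎

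**Lemma 3.** *Suppose the entries in each column of $P^H$ differ by at most $1/n$. One can jointly draw two states $z^0,z^1$ and, for each starting state $i$ including $*$, a bit $\beta(i)$ and an $H$-step path $\Gamma(i)$. The path $\Gamma(i)$ has the law of the chain started from $i$, and it always ends at $z^{\beta(i)}$.*

*Proof.* Let $Q=P^H$ and $m_j=\min_iQ_{ij}$. The row for $*$ is an average of the others, so $0\le Q_{ij}-m_j\le1/n$ for it too. Draw $z^1$ uniformly. Independently draw $z^0$ proportionally to $m$, or arbitrarily if $m=0$. Set $\beta(i)=1$ with probability $n(Q_{iz^1}-m_{z^1})$. Then
$$\Pr(\beta(i)=1,z^1=j)=Q_{ij}-m_j,\qquad \Pr(\beta(i)=0,z^0=j)=m_j .$$
So $z^{\beta(i)}$ has law $Q_{i\cdot}$. Draw the rest of $\Gamma(i)$ from the chain conditioned on this endpoint. ∎

The largest total variation distance between rows is submultiplicative in the number of steps. The hypothesis therefore holds whenever $H\ge\tau\lceil\log_2n\rceil$.

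### A.2 Proof of Theorem 1

Put $H=(K-r)/4$, and let block $j$ consist of the times $(j-1)H+1,\dots,jH$. All random choices attached to block $j$ are generated from independent uniform variables extracted from $u_{(j-1)H+1}$. A decoder working in block $j$ can see this randomness for blocks $j-3,\dots,j$.

**Hidden states.** For each block, draw $(z_j^0,z_j^1,\beta_j,\Gamma_j)$ from Lemma 3. Let $s$ follow $\Gamma_j(s_{(j-1)H})$ on block $j$, and put $b_j=\beta_j(s_{(j-1)H})$. Then $s$ has the law of the hidden chain, and
$$s_{jH}=z_j^{b_j},\qquad b_j=g_j(b_{j-1}),\quad\text{where } g_j(b)=\beta_j(z_{j-1}^b).$$
For $j\le0$, set $b_j=0$, $g_j\equiv0$ and $z_j^0=z_j^1=*$.

For $t$ in block $j$, let $s_t^b$ be the state at time $t$ on the path $\Gamma_j\big(z_{j-1}^{g_{j-1}(b)}\big)$. The two candidates $s_t^0,s_t^1$ depend only on blocks $j-2,j-1,j$, and $s_t=s_t^{b_{j-2}}$.

**The carrier.** Independently of the paths, we build two binary sequences $e^0,e^1$. At certain times, called *cuts*, $e^0_t$ is a fresh fair bit and $e^1_t=1-e_t^0$. In case (a), put $p=1/2$ and make every time a cut.

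In case (b), put $p=1-\theta$ and $p_*=1/(L+1)$, so that $p-p_*=\Delta$. Let $w$ be the Bernoulli$(p_*)$ law. Define $\varepsilon$ and $\gamma$ by
$$\frac\varepsilon2+(1-\varepsilon)p_*=p,\qquad \gamma=\frac{(1-2p)(1-\varepsilon)}{\varepsilon(H-1)}.$$
Then $2\Delta\le\varepsilon<1$ and $0<\gamma\le\Delta$.

In each block, make each of the positions $2,\dots,H$ a cut independently with probability $\varepsilon$. Treat position 1 according to the number of these cuts:

- If there are none, position 1 is a cut.
- If there is exactly one, at time $c$, position 1 has rate $p-\gamma\,w(e_c^b)$ in sequence $b$.
- If there are at least two, position 1 has rate $p$ in both sequences.

These rates lie in $[p_*,1/2]$. Fill each maximal run of non-cuts with an independent copy of the coupling in Lemma 1(a), attached to the block where the run starts. When position 1 is not a cut, apply Lemma 2 with parameter $p_*$ to convert its two bits to the stated rates. This preserves disagreements.

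Every block now contains a cut, so the carrier in block $j$ depends only on blocks $j-1$ and $j$. The two sequences never agree at $L$ consecutive times.

**Switching between the two sequences.** For $t$ in block $j$, put $i(t)=j-2$ up to and including the last cut of the block, and $i(t)=j-1$ afterwards. The index $i(t)$ is nondecreasing and is constant on each run of non-cuts.

We claim that for every fixed sequence of bits $(b_i)$, the sequence
$$e_t=e_t^{\,b_{i(t)}}$$
is i.i.d. Bernoulli$(p)$. This is clear in case (a).

In case (b), condition on all cuts and their bits. Each run is read from just one of its two sequences, so the $e_t$ are independent. Their laws in a block depend only on the cuts and cut bits of that block, which are independent across blocks. It is therefore enough to consider one block. In it, position 1 and all the cuts are read from the same sequence.

Given the cuts among positions $2,\dots,H$ and their bits, let $\nu$ be the law of those positions. Let $\varrho$ be the probability of a one at position 1. The law of the block is $\mathbb E[\mathrm{Ber}(\varrho)\otimes\nu]$, and $\mathbb E\nu=\mathrm{Ber}(p)^{\otimes(H-1)}$.

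Only outcomes with zero or one cut contribute to $\mathbb E[(\varrho-p)\nu]$. With one cut, weighting its fair bit by $w$ gives the measure $w/2$ at that position. Hence
$$\mathbb E[(\varrho-p)\nu]=\Big[(1-\varepsilon)^{H-1}\big(\tfrac12-p\big)-(H-1)\varepsilon(1-\varepsilon)^{H-2}\tfrac\gamma2\Big]\,w^{\otimes(H-1)}=0 .$$
So the block has law $\mathrm{Ber}(p)^{\otimes H}$, proving the claim.

**The output.** At each time $t$, use fresh randomness to draw $f_t^0,f_t^1$ from Lemma 2, with parameter $p$, for the emission laws of $s_t^0$ and $s_t^1$. For $t$ in block $j$, emit
$$y_t=f_t^{\,b_{j-2}}(e_t).$$
Condition on all the draws from Lemma 3. This fixes $s$, the candidates and the bits $b_j$. By the claim, the $e_t$ are i.i.d. Bernoulli$(p)$, and they are independent of the maps. So the $y_t$ are independent with laws $O_{s_t\cdot}$, and $y$ has the target law.

**Locality.** Let $t$ lie in block $j$, and fix the randomness of blocks $j-2,j-1,j$. We claim that $y_t$ is determined by $b_{i(t)}$, and that $y_t$ determines $b_{i(t)}$ whenever $e_t^0\ne e_t^1$.

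Suppose first that $i(t)=j-2$, or that $g_{j-1}$ is a bijection. Then $b_{i(t)}$ and $b_{j-2}$ determine each other. At a disagreement, the two possible outputs apply different maps to different bits, so they differ by Lemma 2. In the remaining case, $i(t)=j-1$ and $g_{j-1}$ is constant. Then $b_{j-1}$ is already known, and $s_t^0=s_t^1$ gives $f_t^0=f_t^1$. The claim holds in both cases.

To produce $y_t$, the decoder finds the latest $t'<t$ with $e^0_{t'}\ne e^1_{t'}$. This time satisfies $t'\ge t-L$ and lies in block $j$ or $j-1$. The decoder reads $b_{i(t')}$ from $y_{t'}$, applies the maps $g$ to obtain $b_{i(t)}$, and emits $y_t$. If there is no such $t'$, then $j=1$ and $b_{i(t)}=0$. Only blocks $j-3,\dots,j$ are used, so this is a $(4H+r,L)$-decoder. ∎

### A.3 Proof of Theorem 2

Choose $\max\{0,1-\theta_0\}<p'<p<1/(L+1)$. Take a symmetric two-state chain with second eigenvalue $\lambda\in(0,1)$, whose states emit a one with probabilities $p'$ and $p$. This target has peak at most $\theta_0$ and is dominated by i.i.d. Bernoulli$(p)$. It satisfies
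$$\operatorname{Cov}(y_1,y_t)=\tfrac14(p-p')^2\lambda^{t-1}\qquad(t\ge2).\tag{2}$$

Suppose a $(K,L)$-decoder matches it. Write $y_t$ as a function of $y_{t-L:t-1}$, $x_{t-K:t+K}$ and a private uniform variable $\xi_t$.

Couple $x$ with a copy $x'$ as follows. Run them independently through time $K+1$, and then until their last $r$ symbols coincide. From then on let $x$ copy $x'$. The sequence $x'$ is independent of $x_{1:K+1}$. The probability of any disagreement from time $m-K$ onwards is at most $C\rho^m$, where $\rho<1$ depends only on the prior.

Decode $x'$ to $y'$, using an independent $\xi_1'$ and the same $\xi_t$ for $t\ge2$. Then $y'$ has the target law and is independent of $y_1$. Therefore
$$\operatorname{Cov}(y_1,y_{2m})=\mathbb E[y_1(y_{2m}-y'_{2m})]\le\Pr(y_{2m}\ne y'_{2m}).$$

If the inputs agree from time $m-K$ onwards, then $L$ consecutive output agreements in $m+1,\dots,2m$ force $y_{2m}=y'_{2m}$. For $m$ a multiple of $N$, Lemma 1(b) gives
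$$\operatorname{Cov}(y_1,y_{2m})\le C\rho^m+2e^{-cm/N}.$$
The constants $\rho,c,N$ depend on neither $K$ nor $\lambda$. If we choose $\lambda^2>\max\{\rho,e^{-c/N}\}$, this contradicts (2) as $m\to\infty$. ∎

### A.4 Proof of Theorem 3

A finite input block cannot supply arbitrary probabilities exactly. We arrange that the rounding error is repaired by a single private coin, whose effect can be read from the output.

**Coupling two emissions.** Any two rows of $O$ have a coupling with zero diagonal and all other entries at least $\kappa$. To see this, subtract $(q-1)\kappa$ from every entry of both rows. By the definition of $\kappa$, each remaining entry is nonnegative and at most half of the remaining total $1-q(q-1)\kappa$. Apply Fact D to the remainders, and add $\kappa$ to each off-diagonal cell. We call the result a $\kappa$-coupling.

**Menus.** An *ending* is a pair $z=(j,a)$ of a hidden state and a symbol. A *menu* is an ordered pair $\omega=(z^0,z^1)$ of endings with different symbols. Draw two states independently from $\pi$, and their symbols from a $\kappa$-coupling. This gives a law $\lambda_0$ on menus with full support and both marginals equal to $\mu(j,a)=\pi_jO_{ja}$.

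Suppose the menu has law $\lambda$ and we select $z^0$ with probability $\frac12+h(\omega)$. The selected ending has law
$$\bar\lambda+\sum_\omega\lambda(\omega)h(\omega)(\delta_{z^0}-\delta_{z^1}),$$
where $\bar\lambda$ is the average of the two marginals of $\lambda$. The menus form a connected graph on the endings, so the vectors $\delta_{z^0}-\delta_{z^1}$ span all vectors with sum zero.

Fixing a linear right inverse, we obtain $\eta>0$ with the following property. If $\|\lambda-\lambda_0\|_\infty\le\eta$ and $\mu'$ is a law with $\|\mu'-\mu\|_\infty\le\eta$, then $\lambda\ge\eta$ everywhere, and some $h$ with $|h|\le1/4$ yields exactly $\mu'$.

Let $\rho<\kappa$ bound the conditional probabilities of the prior. Choose $H\ge2$ so large that
$$|P^H_{ij}-\pi_j|\le\eta\ \text{ for all }i,j,\qquad \rho^H\le\eta\kappa^{H-1}/16 .$$

Work in blocks of length $H$. Given the preceding $r$ input symbols, each value of the input block has probability at most $\rho^H$. Lay these values along $[0,1]$ as intervals of those lengths, and do the same for the menus under $\lambda_0$. Assign to each value the menu containing its left endpoint. The resulting law $\lambda$ is within $\eta$ of $\lambda_0$. The menu depends only on the input block and the preceding $r$ symbols.

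**Scripts.** The previous menu supplies two possible starting states $i^0,i^1$. The previous output tells us which index $b$ is in force. In the first block, take $i^0=i^1=*$ and $b=0$.

Given the current menu, define a random *script* as follows.

1. Independently for $b=0,1$, select an index $\beta^b$ by the rule for $\mu'(j,a)=P^H_{i^bj}O_{ja}$.
2. For each $b$, draw a hidden path from $i^b$ conditioned to end at the state of $z^{\beta^b}$.
3. At each position $t<H$, draw $(a_t^0,a_t^1)$ from the $\kappa$-coupling for the two current states.

The script records $\beta^0,\beta^1$ and the $H-1$ pairs. *Track $b$* emits $a^b_1,\dots,a^b_{H-1}$ and finishes with the ending $z^{\beta^b}$. Averaged over the menu, its output and final state have exactly the law of the target started from $i^b$. Every script has conditional probability at least $\kappa^{H-1}/16$.

The scripts can be listed so that neighbours differ in just one bit or one symbol. For pairs of distinct symbols in $\mathbb Z_q$, take $a=0,\dots,q-1$ in turn, and list the pairs $(a,\cdot)$ starting with $(a,a+1)$ and finishing with $(a,a+2)$. For a product of lists, traverse each inner list alternately forwards and backwards.

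**Rounding.** Given the menu, each input block has probability at most $\rho^H/\eta\le\kappa^{H-1}/16$. Couple input blocks and scripts by laying both along $[0,1]$, with the scripts in the order above. Each input block is then compatible with at most two scripts, which are neighbours.

The decoder follows track $b$. If the two scripts differ in an entry of that track, it tosses a coin with the conditional probabilities when it reaches that entry. This realizes the law of the track exactly.

At each position $t<H$, the possible symbols of the two tracks are disjoint, so $y_t$ reveals $b$. At position $H$, the output reveals the selected ending. The decoder thus needs only $y_{t-1}$, two input blocks and $r$ earlier symbols. So $K=2H+r$ suffices, and at most two symbols are possible at each step.

Given all earlier input and output blocks, the new output block and final state have the target law from $i^b$. Induction over blocks finishes the proof. ∎

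### A.5 Proof of Theorem 4

Put $M=\lceil2/\delta\rceil$ and $\nu_j=\delta^{-1}\min_iP_{ij}$. Write
$$P_{ij}=\tfrac1M\nu_j+\big(1-\tfrac1M\big)R_{ij}.$$
Then $R$ is stochastic and $R_{ij}\ge\delta\nu_j/2$. So Lemma 3 applies to $R$ with $H=\lceil2\delta^{-1}\ln n\rceil$. All random choices at time $t$ are generated from $u_t$.

Draw i.i.d. uniform labels $A_t\in\{1,\dots,M\}$, with $A_t=1$ for $t\le0$, and put $m_t=\max A_{t-H:t-1}$. We maintain a *configuration*, consisting of a hidden state and a plan for future states. There are three kinds of step.

- **Reset**, if $A_t=m_t$. Discard the plan and draw $s_t$ from $\nu$.
- **New plan**, if $A_t>m_t$. Draw fresh paths from Lemma 3 for $R$, and start following $\Gamma(s_{t-1})$.
- **Ordinary**, if $A_t<m_t$. Continue the plan, or take a fresh $R$-step if none remains.

Given the labels, $s$ is Markov, with transition law $\nu$ at resets and $R$ at other times. A reset has probability $1/M$ given the earlier labels, so the resets are i.i.d. Hence $s$ has transition matrix $P$.

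We claim that every $2MH$ consecutive times contain a reset or a plan followed to its end. Suppose there is no reset. An ordinary step cannot increase $m_t$, and $H$ ordinary steps in a row strictly decrease it. So a plan starts within the first $MH$ times. A plan can be interrupted only by one with a strictly larger label, which can happen at most $M-1$ times in succession. Some plan is therefore completed within a further $MH$ times.

After a reset only one configuration is possible, and after a completed plan at most two. So the composition of the last $2MH$ updates has an image $C_t$ of size at most two, which contains the true configuration. For $t<2MH$, let $C_t$ consist of the true configuration, computed from the start.

Use Fact D and fresh randomness to give the members of $C_t$ distinct symbols with the correct emission laws. Emit the symbol of the true configuration. The output has the target law. At the next step, the decoder recomputes $C_t$ and its symbols, reads the configuration from $y_t$, and updates it. This needs $K=(2M+1)H+r$, and the rule is the same at all times after $K$. ∎

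### A.6 Proof of Theorem 5

**A general bound.** Suppose a $(K,L)$-decoder with i.i.d. input satisfies
$$\mathbb E[\phi(y_t)\phi(y_{t+k})]=\sum_{m=1}^n c_m\lambda_m^k\qquad(t,k\ge1)$$
for some function $\phi$, distinct $\lambda_m>0$ and nonzero $c_m$. We show that
$$n\,\big(\min_m\lambda_m\big)^{4K}\le q^L.\tag{3}$$

Let $t_j=\max\{K,L,n\}+2Kj$ and $Z_j=(V_j,W_j)$, where
$$V_j=y_{t_j-L+1:t_j},\qquad W_j=x_{t_j-K+1:t_j+K}.$$
The $Z_j$ form a Markov chain. Given $Z_j$, the outputs up to time $t_j$ are independent of the later ones. Moreover $W_j$ is independent of $Z_{j-1}$.

Let $T_j:L^2(Z_j)\to L^2(Z_{j-1})$ be conditional expectation. Its kernel relative to the product of the marginals is $\Pr(v\mid z,w)/\Pr(v\mid w)$. Summing over those $v$ for which the denominator is positive, its Hilbert–Schmidt norm satisfies
$$\|T_j\|_{\mathrm{HS}}^2=\mathbb E\sum_v\frac{\Pr(v\mid Z_{j-1},W_j)^2}{\Pr(v\mid W_j)}\le\mathbb E\sum_v\frac{\Pr(v\mid Z_{j-1},W_j)}{\Pr(v\mid W_j)}\le q^L .$$
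By the AM–GM inequality, the product of its $n$ largest singular values is at most $(q^L/n)^{n/2}$.

Consider the matrix $G_{ab}=\mathbb E[\phi(y_{t_0-a})\phi(y_{t_J+b})]$, for $0\le a,b<n$. Its Vandermonde factorization gives
$$|\det G|=c\prod_m\lambda_m^{2KJ},$$
with $c>0$ independent of $J$. The Markov property also gives $G=A\,T_1\cdots T_J\,B$, with $\|A\|,\|B\|\le\sqrt n\,\|\phi\|_\infty$. For compact operators, the product of the $n$ largest singular values is submultiplicative (Horn, 1950). Thus $|\det G|\le C(q^L/n)^{nJ/2}$, and letting $J\to\infty$ proves (3).

**The target.** Put $\lambda=2^{-1/\tau}$, and let $\Lambda$ be the Laplacian of the path on $n$ vertices. Its eigenvalues are distinct, and each eigenvector has a nonzero first coordinate. Choose $\eta>0$ so small that $S=I-\eta\Lambda$ is stochastic with eigenvalues in $[\lambda,1]$. Set
$$P=\lambda S+(1-\lambda)\tfrac1n\mathbf 1\mathbf 1^{\mathsf T}.$$
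Any two rows of $P^\tau$ are within total variation distance $\lambda^\tau=1/2$. The eigenvalues of $P$ are distinct and at least $\lambda^2$.

Let state 1 emit with probabilities $(0.4,0.3,0.3)$, and every other state with $(0.3,0.4,0.3)$. Let $\phi$ indicate the first symbol, and put $f=(0.4,0.3,\dots,0.3)^{\mathsf T}$. Then
$$\mathbb E[\phi(y_t)\phi(y_{t+k})]=\tfrac1n f^{\mathsf T}P^kf,$$
and $f$ has a nonzero component along every eigenvector of $P$. So (3) gives $n\,2^{-8K/\tau}\le3^L$, which is the stated bound. ∎
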